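\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\veps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pcl}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On the Approximability of $k$-Means/$k$-Median\\ with a Power-Law Cost Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Delta(X,k)$ be the optimal $k$-means or $k$-median cost of a dataset $X$. Bhattacharya, Freund and Jaiswal read an intrinsic dimension off the slope of the log-log plot of $\Delta(X,k)$ against $k$. We show that this slope, when small, determines how well the problem can be approximated in polynomial time. Say that $(X,k)$ has slope at most $a$ if $\Delta(X,j)\le (k/j)^a\Delta(X,k)$ for all $j\le k$. For $a\le 1$, greedy selection of $k$ centers has ratio $(1+a)^{1+a}$ on such instances, up to a further factor $1+\veps$ in Euclidean space. We prove nearly matching lower bounds, assuming $\Pcl\ne\NP$. As $a\to0$, the best achievable ratio is $1+a+o(a)$ in Euclidean spaces of unrestricted dimension, and $(1+a)^{1+a}-2^{-\Theta(1/a)}$ in general metrics. The lower bounds hold even when the whole plot from $1$ to $k$ is almost a straight line. For such plots, matching the optimal cost of $k$ centers in polynomial time takes $(e+o(1))k$ centers as $a\to 0$. In general metrics we also find the exact threshold for every continuous, strictly decreasing shape of the cost function that varies by a factor of at most $2$ ($k$-median) or $4$ ($k$-means). Finally, on every metric instance, the relative error of greedy selection, averaged over $k$ on a logarithmic scale, is at most the end-to-end slope of the plot.
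\end{abstract}

\section{Introduction}\label{sec:intro}
The $k$-means and $k$-median problems are the two standard formulations of center-based clustering. We treat them together.

\begin{definition}[$k$-Means and $k$-median problems]
Let $p=2$ for $k$-means and $p=1$ for $k$-median. Given a dataset $X$ and an integer $k\ge1$, find a set $C$ of at most $k$ centers that minimizes $\Phi(C,X)=\sum_{x\in X}\dist(x,C)^p$. In the \emph{Euclidean version}, $X\subseteq\R^D$, the dimension $D$ is part of the input, and centers may be anywhere in $\R^D$. In the \emph{metric version}, $X$ and $C$ are subsets of an explicitly given finite metric space $\X$.
\end{definition}

We write $\Delta(X,k)$ for the optimal cost. Bhattacharya, Freund and Jaiswal~\cite{BFJ} bounded the rate at which $\Delta(X,k)$ falls with $k$. They observed that its log-log plot is often close to a line, and proposed to read a slope $-a$ as an intrinsic dimension $d=p/a$. Shah, Agrawal and Jaiswal~\cite{SAJ} have since reported such lines, with $a$ roughly between $0.1$ and $0.2$ for $k$-means, on large datasets from several domains. They asked whether this structure leads to better algorithms. We determine what it is worth for the approximation ratio. Our algorithms need only the first of the following two conditions, and our lower bounds survive the second.

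\begin{definition}[Slope]
An instance $(X,k)$ has \emph{slope at most $a$} if $\Delta(X,j)\le (k/j)^a\,\Delta(X,k)$ for all integers $1\le j\le k$.
\end{definition}

\begin{definition}[Straight dataset]
A dataset $X$ is \emph{$(a,\eta)$-straight up to $k$}, with constant $V>0$, if
\[
(1-\eta)\,V(k/j)^a\le\Delta(X,j)\le(1+\eta)\,V(k/j)^a\qquad\text{for all integers }1\le j\le k .
\]
\end{definition}

Throughout, $a>0$ and
\[
\rho_a=(1+a)^{1+a}=1+a+O(a^2).
\]
Our main result for the Euclidean problems is the following.

\begin{theorem}[Main result for Euclidean $k$-means and $k$-median]\label{thm:euclid}
There is a constant $c>0$ for which the following holds in the Euclidean version.
\begin{enumerate}
\item For every fixed $\veps>0$, a deterministic polynomial-time algorithm has ratio $(1+\veps)\rho_a$ on all instances of slope at most $a\le1$.
\item For every sufficiently small fixed $a$, no polynomial-time algorithm has ratio $1+a-a^{1+c}$ on all instances of slope at most $a$, unless $\Pcl=\NP$.
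\end{enumerate}
\end{theorem}

In the language of~\cite{BFJ}, the approximation threshold of Euclidean $k$-means at intrinsic dimension $d$ is $1+(2+o(1))/d$ as $d\to\infty$. So by this measure a \emph{higher} dimension makes the problem easier. In the metric version we locate the threshold far more precisely.

\begin{theorem}[Main result for metric $k$-means and $k$-median]\label{thm:metric}
In the metric version, greedy selection has ratio $\rho_a$ on all instances of slope at most $a\le1$. Now fix $a$ with $d=p/a\ge2$, and let $\rho^*(a)$ be the infimum of the ratios of deterministic polynomial-time algorithms on these instances. If $\Pcl\neq\NP$, then
\[
\left(1-42\cdot2^{-d}\right)\rho_a\;\le\;\rho^*(a)\;\le\;\left(1-\tfrac13\,100^{-d}\right)\rho_a .
\]
\end{theorem}

The method is not tied to power laws. To state the general result we need one more definition.

\begin{definition}[Profile]\label{def:profile}
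A \emph{profile} is a continuous, strictly decreasing function $F:[0,1]\to(0,\infty)$. For $F(1)<v<F(0)$ let
\[
H_F(v)=\sup_{0<m\le1}\frac{v-F(m)}{m},\qquad K_F(v)=\int_v^{F(0)}\frac{du}{H_F(u)} .
\]
Let $G_F$ be the inverse function of $K_F$, with $G_F(0)=F(0)$.
\end{definition}

Here $v-F(1)\le H_F(v)<\infty$, and $H_F(v)\le2(v-F(1))$ for $v\le F(1/2)$. Hence $K_F$ decreases continuously from $\infty$ to $0$, and $G_F$ is defined on $[0,\infty)$.

\begin{theorem}[Exact threshold for a profile]\label{thm:profile}
Fix a profile $F$ with $F(1)=1$ and $\veps>0$. Consider metric instances $(X,k)$, given with a number $V$ such that $\Delta(X,j)\le F(j/k)\,V$ for all $1\le j\le k$.
\begin{enumerate}
\item One can find $k$ centers of cost at most $(G_F(1)+\veps)V$ in polynomial time.
\item If $F(0)\le2^p$, it is $\NP$-hard to find $k$ centers of cost at most $(G_F(1)-\veps)V$, even when $\Delta(X,k)\ge(1-\veps)V$.
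\end{enumerate}
\end{theorem}

We do not determine the second-order term of the Euclidean threshold, and our bounds leave a substantial gap for small $d$. The algorithm of Theorem~\ref{thm:euclid} examines $|X|^{O(1/\veps^2)}$ candidate centers. Reaching the ratio $1+a+o(a)$ with it therefore takes a polynomial whose degree depends on $a$.

\subsection{Applications and related work}

\subsubsection{Clustering beyond the worst case}
Without assumptions, both problems are $\NP$-hard to approximate within some constant larger than $1$, also in Euclidean space~\cite{GK,ACKS,CK,CKL}. A recent preprint gives the threshold $1+2/e$ for metric $k$-median with specified candidate facilities~\cite{OpenAI}. See~\cite{Anand} for recent progress on $k$-means. Approximation schemes are known when the doubling dimension is bounded~\cite{FRS}, and when the cost function has an elbow, meaning that $\Delta(X,k-1)/\Delta(X,k)$ is bounded away from $1$~\cite{ORSS,ABS}.

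Our assumption describes the opposite situation, in which there is no elbow. For slopes $0.1$ and $0.2$, the ratio $\rho_a$ is below $1.12$ and $1.25$ respectively. (The slopes in~\cite{SAJ} are fitted to heuristic costs, so they motivate the assumption without verifying it. The algorithm there is designed for speed and has a ratio logarithmic in $k$.)

Known bicriteria algorithms already imply a ratio tending to $1$ as $a\to0$. They reach cost $(1+\veps)\Delta(X,j)$ with $O(j\log(1/\veps))$ centers~\cite{MMSW,HT}. Taking $\veps=a$ and $j=\Theta(k/\log(1/a))$ gives the ratio $1+O(a\log\log(1/a))$. We remove the extra factor and prove that the resulting leading constant is optimal. We know of no earlier hardness result under a power-law assumption.

\subsubsection{Pseudo-approximation and coresets}
Let $L(X,k,\veps)$ be the least number of centers that achieve cost $\veps\Delta(X,k)$. A set achieving this cost is called a movement-based coreset in~\cite{BFJ}. It is shown there that $D^2$-sampling finds one with $O(L(X,k,\veps/c))$ points, for a constant $c$. On a power law, replacing $\veps$ by $\veps/c$ multiplies the size by $c^{1/a}$, which is exponential in $d$. The next theorem shows that the true overhead of efficient computation tends to $e$.

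\begin{theorem}\label{thm:size}
Fix $\beta>1$. In either version, consider this task: given $k$ and a dataset $X$ that is $(a,\veps a)$-straight up to $\lceil\beta k\rceil$, find $\lceil\beta k\rceil$ centers of cost at most $\Delta(X,k)$.
\begin{enumerate}
\item If $\beta>e$, the task is solvable in polynomial time for all sufficiently small fixed $\veps$ and $a$.
\item If $\beta<e$, the task is $\NP$-hard for every $\veps>0$ and every sufficiently small rational $a$.
\end{enumerate}
\end{theorem}

\subsubsection{Intrinsic dimension}
The slope keeps an algorithmic meaning even if the plot is nowhere near a line.

\begin{theorem}\label{thm:average}
Let $X$ be any dataset in the metric version, let $K\ge2$ with $\Delta(X,K)>0$, and let $\Phi_k$ be the cost of the first $k$ greedy centers. Draw $k\in\{1,\ldots,K\}$ with probability proportional to $1/k$. Then
\[
\E\left[1-\frac{\Delta(X,k)}{\Phi_k}\right]\le\frac{\ln\Delta(X,1)-\ln\Delta(X,K)}{\ln K}.
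\]
\end{theorem}

We also show that on straight metric datasets the greedy costs estimate $d$ with a number of centers independent of $d$. For metric instances whose doubling dimension is bounded by a function of $d$, we obtain an approximation scheme whose running time does not depend on $d$.

\subsubsection{Origins of the techniques}
The one-step analysis of greedy selection is due to Cornu\'ejols, Fisher and Nemhauser~\cite{CFN}. Luschgy and Pag\`es~\cite{LP} proved that greedy quantizers attain the optimal order of decay for a large class of distributions on $\R^D$. The rounding in Section~\ref{sec:lp} follows~\cite{CS,MMSW}.

Our lower bounds start from Feige's reduction for maximum coverage~\cite{Feige}. Combining coverage instances of different granularities is an idea of Feige, Lov\'asz and Tetali~\cite{FLT} for min-sum set cover. The expression $\rho_a^{1/a}$ is also the threshold for the $\ell_a$ version of that problem, for $a\ge1$~\cite{GGKT,BBFT}. Turning set systems into metrics goes back to~\cite{GK}, and turning them into incidence vectors to~\cite{ACKS,CK,CKL}. Those reductions aim at a gap for one value of $k$. Here we must control the whole cost function of a Euclidean dataset, with unrestricted centers, to within a relative error $o(a)$.

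\subsubsection*{Organization of the paper}
Section~\ref{sec:euclid} proves Theorem~\ref{thm:euclid}, and Section~\ref{sec:metric} proves Theorems~\ref{thm:metric} and~\ref{thm:profile}. Sections~\ref{sec:size} and~\ref{sec:dimension} contain the applications. Appendix~\ref{sec:appendix} derives the form of Feige's theorem that we use. Real numbers in our constructions are rounded to polynomially many bits, and the final estimates leave room for this error.

\section{Bounds for Euclidean $k$-means and $k$-median}\label{sec:euclid}
For both bounds we first treat a problem with no geometry, and then transfer the result to Euclidean space.

\subsection{Upper bound}
Let $\cF$ be a finite set of candidate centers, and let $\Delta_\cF(j)$ be the optimal cost of at most $j$ centers from $\cF$. In the metric version we take $\cF=\X$.

\begin{quote}
({\bf Greedy selection}): Start from $C_0=\emptyset$. In step $t$, add a center $c\in\cF$ minimizing $\Phi(C_{t-1}\cup\{c\},X)$. Call the result $C_t$, and write $\Phi_t=\Phi(C_t,X)$.
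\end{quote}

We have $\Phi_1=\Delta_\cF(1)$. For $t\ge2$, adding all centers of an optimal $j$-set to $C_{t-1}$ saves at least $\Phi_{t-1}-\Delta_\cF(j)$. This joint saving is at most the sum of the $j$ individual savings. Therefore, for every $j\geq 1$,
\begin{equation}\label{eq:greedy}
\Phi_t\le\left(1-\frac1j\right)\Phi_{t-1}+\frac{\Delta_\cF(j)}{j}.
\end{equation}
We use a different $j$ in each step.

\begin{lemma}[Upper bound]\label{lem:greedy}
Let $a\le1$. If $\Delta_\cF(j)\le V(k/j)^a$ for all $1\le j\le k$, then $\Phi_t\le\rho_aV(k/t)^a$ for all $1\le t\le k$.
\end{lemma}

\begin{proof}
Scale so that $Vk^a=1$, and let $b(t)=\rho_at^{-a}$. We show $\Phi_t\le b(t)$ by induction. The case $t=1$ is clear, so let $t\ge2$.

The function $b$ satisfies $b'=-H(b)$, where $H(v)=a\,(v/(1+a))^{1+1/a}$. Put $\bar b=(b(t-1)+b(t))/2$. Since $1/H$ is convex,
\[
1=\int_{b(t)}^{b(t-1)}\frac{dv}{H(v)}\ge\frac{b(t-1)-b(t)}{H(\bar b)} .
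\]
Define $m$ by $\bar b=(1+a)m^{-a}$, so that $H(\bar b)=am^{-a-1}$. Then $\frac{t-1}{1+a}<m<\frac{t}{1+a}$, and so $1/2<m<t$. An integer $j$ nearest to $m$ thus satisfies $1\le j\le t$. Using $(m/j)^a\le1+a(m/j-1)$, we get
\[
\bar b-j^{-a}\ge am^{-a}\left(2-\frac mj\right)=H(\bar b)\left(j-\frac{(m-j)^2}{j}\right)\ge\left(j-\frac12\right)\bigl(b(t-1)-b(t)\bigr).
\]
This rearranges to $(j-1)\,b(t-1)+j^{-a}\le j\,b(t)$. Now \eqref{eq:greedy} gives $\Phi_t\le b(t)$.
\end{proof}

The next lemma is standard. For $p=2$ it is due to Inaba, Katoh and Imai~\cite{IKI}.

\begin{lemma}\label{lem:candidates}
Let $X\subseteq\R^D$, let $0<\veps\le1$, and let $\cF$ be the set of averages of all $s$-tuples of points of $X$, where $s=\lceil\veps^{-2}\rceil$. Then $\Delta_\cF(j)\le(1+\veps)\Delta(X,j)$ for all $j$.
\end{lemma}

\begin{proof}
It suffices to treat one cluster $Y$ with optimal center $c$. For $p=2$, the average of $s$ independent uniform samples from $Y$ has expected cost $(1+1/s)\Delta(Y,1)$.

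For $p=1$ we may assume $c\notin Y$. The first-order condition says that $c$ is the mean of the distribution on $Y$ with probabilities proportional to $1/\norm{y-c}$. Its variance is $\sum_y\norm{y-c}\big/\sum_y\norm{y-c}^{-1}$. By the inequality between harmonic and arithmetic means, this is at most $(\Delta(Y,1)/|Y|)^2$. So the average of $s$ samples lies at expected distance at most $\veps\Delta(Y,1)/|Y|$ from $c$, and the triangle inequality finishes the proof.
\end{proof}

Lemma~\ref{lem:greedy} with $V=(1+\veps)\Delta(X,k)$ now proves part 1 of Theorem~\ref{thm:euclid}.

\subsection{A layered coverage problem}\label{sec:layers}
We build instances on which no efficient algorithm can do appreciably better than the recursion \eqref{eq:greedy}. Every finite universe below carries the uniform probability measure $\mu$. Families of sets are indexed, so equal sets with different indices count as different. The following form of Feige's theorem~\cite{Feige} is proved in Appendix~\ref{sec:appendix}.

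\begin{lemma}\label{lem:feige}
For every $0<\gamma\le1/2$ there is an integer $T_0=\gamma^{-O(1)}$ for which the following is $\NP$-hard. We are given an integer $N$ and a family of subsets of a universe $\Omega_0$. Each set has measure at most $1/N$, and each element lies in at most $T_0$ sets. Distinguish between:
\begin{itemize}
\item[] YES: some $N$ sets cover $\Omega_0$;
\item[] NO: for every $t\ge0$, any $tN$ sets leave measure at least $e^{-t}-\gamma$ uncovered.
\end{itemize}
\end{lemma}

For each $\omega\in\Omega_0$, give the sets $A$ containing it distinct indices $\iota(\omega,A)\in[T_0]$. The \emph{$s$-fold split} of the system has universe $\Omega_0\times[s]^{T_0}$, and replaces each set $A$ by the $s$ pieces
\[
\{(\omega,\chi):\ \omega\in A,\ \chi_{\iota(\omega,A)}=b\},\qquad b\in[s].
\]
Each piece has measure at most $1/(sN)$, and two different pieces meet in measure at most $1/(s^2N)$. In the YES case, $sN$ pieces cover the universe.

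In the NO case, suppose we select $n_A$ pieces of each set $A$. The uncovered measure is $\E_\omega\prod_{A\ni\omega}(1-n_A/s)$. This is the expected uncovered measure in the original system when each $A$ is selected independently with probability $n_A/s$. By Jensen's inequality it is at least $\exp(-\sum_An_A/(sN))-\gamma$.

Now fix positive integers $\ell$ and $q$. Put $k=\ell qN$ and $m_i=i/\ell$. For $1\le i\le\ell$ let $\Omega_i$ be the universe of the $(iq)$-fold split, and let $\Omega=\Omega_1\times\cdots\times\Omega_\ell$. \emph{Layer $i$} consists of the pieces in $\Omega_i$, regarded as subsets of $\Omega$. For constant $\gamma,\ell,q$ this system has polynomial size, and it has the following properties.
\begin{itemize}
\item[(P1)] Each element lies in at most $T=\ell T_0$ sets. This bound does not depend on $q$.
\item[(P2)] A set of layer $i$ has measure at most $1/(m_ik)\le1/q$. Any two different sets meet in measure at most $\ell/(qk)$.
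\item[(P3)] In the YES case, layer $i$ contains $m_ik$ sets that cover $\Omega$.
\item[(P4)] In the NO case, any $tk$ sets of layer $i$ leave measure at least $e^{-t/m_i}-\gamma$ uncovered.
\end{itemize}

Let $F$ be a profile and $f_i=F(m_i)$ for $0\le i\le\ell$. For a selection $\cS$ of sets, let $i(\omega)$ be the highest layer in which $\cS$ covers $\omega$, or $0$ if there is none. Define
\[
\val(\cS)=\E_\omega\,f_{i(\omega)} .
\]
In the YES case, $m_ik$ sets achieve the value $F(m_i)$. In the NO case, $G_F$ takes the place of $F$.

\begin{lemma}[Lower bound]\label{lem:sound}
In the NO case, every selection $\cS$ of at most $tk$ sets satisfies $\val(\cS)\ge G_F(t)-\ell\gamma(f_0-f_\ell)$.
\end{lemma}

\begin{proof}
Suppose $\cS$ has $t_ik$ sets in layer $i$, which leave measure $\beta_i$ uncovered. Let $v_i$ be the value of the part of $\cS$ in layers $1,\ldots,i$. Different layers depend on different coordinates of $\Omega$, so
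\[
v_0=f_0,\qquad v_i=f_i+\beta_i(v_{i-1}-f_i).
\]
Define $\bar v_i$ by the same recursion with $e^{-t_i/m_i}$ in place of $\beta_i$. Since $0\le v_{i-1}-f_i\le f_0-f_\ell$, property (P4) and induction give $v_i\ge\bar v_i-i\gamma(f_0-f_\ell)$. Since $H_F(u)\ge(u-f_i)/m_i$, we also have
\[
K_F(\bar v_i)-K_F(\bar v_{i-1})\le\int_{\bar v_i}^{\bar v_{i-1}}\frac{m_i\,du}{u-f_i}=t_i .
\]
Summing over $i$ gives $K_F(\bar v_\ell)\le t$, that is, $\bar v_\ell\ge G_F(t)$.
\end{proof}

A profile is bounded near $0$, while a power law is not. We supply the missing initial part of the curve with \emph{penalties} $w_1\ge\cdots\ge w_r>0$, which will become outliers. We require $0\le r<k$, and that $w_1$ and $1/w_r$ be polynomially bounded in $k$. For $1\le j\le k$ define
\[
\Psi(j)=\min\Bigl\{\val(\cS)+\sum_{i>b}w_i\ :\ b\ge0,\ b+|\cS|\le j-1\Bigr\}.
\]
This is the function that we will realize as the cost function of a dataset.

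\begin{lemma}[Power law]\label{lem:power}
Let $a\le1$, let $B\ge3$ be an integer dividing $\ell$, and put $f(t)=t^{-a}$ and $\xi=(2+\ln B)/B$. Take
\[
F(m)=f(m+1/B),\qquad r=k/B-1,\qquad w_i=f(i/k)-f((i+1)/k).
\]
Then for $1\le j\le k$ and $t=j/k$,
\begin{align*}
\text{YES:}&\qquad f(t)\le\Psi(j)\le(1+aB/\ell)\,f(t),\\
\text{NO:}&\qquad \Psi(j)\ge(1-3a\xi/t)\,\rho_a\,f(t)-\ell\gamma(f_0-f_\ell).
\end{align*}
\end{lemma}

\begin{proof}
The penalties are decreasing and lie in $[a/k,k]$. For $b\le r$ we have $\sum_{i>b}w_i=f((b+1)/k)-f(1/B)$.

\emph{YES case, upper bound.} If $j\le k/B$, the choice $b=j-1$, $\cS=\emptyset$ gives exactly $f(t)$. Otherwise take $b=r$ and the cover from layer $i=\lfloor\ell(t-1/B)\rfloor$, or $\cS=\emptyset$ if $i=0$. This gives $f(m_i+1/B)$. Since $t\le(m_i+1/B)(1+B/\ell)$, the bound follows.

\emph{YES case, lower bound.} By (P2), $\E_\omega m_{i(\omega)}\le x:=|\cS|/k$. As $F$ is convex and decreasing, $\val(\cS)\ge f(x+1/B)$. We may assume $b\le r$, so that $y:=(b+1)/k\le1/B$. Convexity of $f$ gives
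\[
f(x+1/B)-f(1/B)+f(y)\ge f(x+y)\ge f(t).
\]

\emph{NO case.} By Lemma~\ref{lem:sound} it suffices to bound $G_F(t)$. For $s\ge1/B$ put
\[
v(s)=(1+a)s^{-a}-as^{-a-1}/B .
\]
The tangent to $f$ at $s$ shows that $F(m)\ge v(s)-as^{-a-1}m$, so $H_F(v(s))\le as^{-a-1}$. Moreover $v(1/B)=F(0)$ and $v'(s)=-a(1+a)s^{-a-1}(1-1/(Bs))$. Hence, as long as $v(s)>F(1)$,
\[
K_F(v(s))\ge(1+a)\left(s-\frac{1+\ln(Bs)}{B}\right).
\]
Take $s=t/(1+a)+\xi$. Then $s<e$, so the right side is at least $t$, and $G_F(t)\ge v(s)$. The last inequality is trivial if $v(s)\le F(1)$. Finally, $s\le\frac{t}{1+a}(1+2\xi/t)$ and $1/(Bs)\le\xi/t$, so
\[
v(s)\ge(1+a)s^{-a}\left(1-\frac{a}{Bs}\right)\ge\rho_at^{-a}\left(1-\frac{3a\xi}{t}\right).\qedhere
\]
\end{proof}

\subsection{Lower bound}
A Euclidean center need not correspond to a set: it can point towards many sets at once. The small intersections in (P2) ensure that this gains almost nothing.

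\begin{lemma}[Euclidean realization]\label{lem:embed}
Let $g=1-f_\ell/f_0$, suppose $2Tg\le1$, and fix $\tau>0$. If $q$ is large enough in terms of $\tau,\ell,T$, one can construct in polynomial time a Euclidean dataset $X$ and a number $V$ such that
\[
\Psi(j)-f_0\,(4T^2g^2+\tau)\le\Delta(X,j)/V\le\Psi(j)\qquad\text{for all }1\le j\le k .
\]
\end{lemma}

\begin{proof}
Divide the $f_i$ and $w_i$ by $f_0$, so that $f_0=1$. For a set $A$ in layer $i$ let $g_A=1-f_i\le g$. All vectors named $e$ below are orthonormal. Put
\[
c_A=\sqrt{2g_A/p}\;e_A,\qquad u_\omega=\sum_{A\ni\omega}c_A,\qquad\text{so that }\norm{u_\omega}^2\le2Tg\le1 .
\]
For each $\omega$ the dataset has $M$ \emph{core points} $x=u_\omega+\alpha_xe_x$. Each has its own vector $e_x$, and $\alpha_x=(1-\norm{u_\omega}^2)^{1/2}$. These are $n=M|\Omega|$ unit vectors. The dataset also has $r$ \emph{outliers} $R_ie_i$, where $R_i^p=nw_i$. Take $V=n$. A single center at the origin has cost $n\Psi(1)$.

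For the upper bound, place centers at the origin, at the first $b$ outliers, and at $c_A$ for $A\in\cS$. If $\omega\in A$, its core points satisfy $\norm{x-c_A}^p=(1-2g_A/p)^{p/2}\le1-g_A$. Hence $\Delta(X,j)\le n\Psi(j)$.

For the lower bound, let $C$ be any set of at most $j$ centers. Call $c\in C$ \emph{near} if $\norm c\le\Lambda:=\Psi(1)+1$, and \emph{far} otherwise. If no center is near, the core alone costs at least $n\Psi(1)$ and we are done. So assume that there are $b\le j-1$ far centers and at most $j-b$ near ones. The \emph{saving} of a point $x$ is $\norm x^p-\dist(x,C)^p$. We bound the sum of the positive savings. We will use the following fact: for orthonormal $(e_i)_{i\in I}$, numbers $0\le\alpha_i\le\alpha$ and any vector $c$,
\begin{equation}\label{eq:ortho}
\sum_{i\in I}\bigl(2\alpha_i\ip{e_i}{c}-\norm c^2\bigr)\le2\alpha\sqrt{|I|}\,\norm c-|I|\,\norm c^2\le\alpha^2 .
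\end{equation}

\emph{Step 1: outliers.} Consider the outliers with positive saving that are assigned to one center $c$, and let $R$ be their largest norm. Together they save at most $R^p$. For $p=2$ this is \eqref{eq:ortho}. For $p=1$ it follows from \eqref{eq:ortho} and
\[
R_i-\norm{R_ie_i-c}\le\frac{R_i^2-\norm{R_ie_i-c}^2}{R_i}\le\frac{2R\ip{e_i}{c}-\norm c^2}{R}.
\]
So the outliers assigned to far centers save at most $n\sum_{i\le b}w_i$ in total. An outlier assigned to a near center saves at most $p\Lambda R_i^{p-1}\le2\Lambda(1+\sqrt{nw_1})$.

\emph{Step 2: removing the private coordinates.} Since $\Lambda\ge2$, only near centers give positive savings to core points. Write $c=c'+c''$, where $c'$ is the projection of $c$ onto the span of the $e_A$. Taking maxima over near centers, put
\[
s(\omega)=\max_c\bigl(2\ip{u_\omega}{c'}-\norm{c'}^2\bigr)_+,\qquad
s_x=\max_c\bigl(2\alpha_x\ip{e_x}{c''}-\norm{c''}^2\bigr)_+ .
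\]
Then $s(\omega)\le\norm{u_\omega}^2\le2Tg$ and $s_x\le1$. Applying \eqref{eq:ortho} to each center gives $\sum_xs_x\le k$. A core point $x$ of $\omega$ satisfies $1-\dist(x,C)^2\le s(\omega)+s_x$. Also $1-(1-y)^{p/2}\le\frac p2y+\frac12y^2$ for $0\le y\le1$. So the saving of $x$ is at most
\[
\tfrac p2\,s(\omega)+4T^2g^2+2s_x .
\]

\emph{Step 3: replacing each center by a set.} Partition $\{\omega:s(\omega)>0\}$ into at most $j-b$ nonempty parts $P$, according to a center attaining the maximum. The best choice of $c'$ for a part is the mean of its vectors $u_\omega$. Therefore
\[
\tfrac p2\,\E_\omega s(\omega)\le\sum_P\sum_Ag_A\frac{\mu(P\cap A)^2}{\mu(P)} .
\]
Fix $\zeta>0$ and a part $P$. Call $A$ \emph{heavy} if $\mu(P\cap A)>\zeta\mu(P)$. By (P1), $\sum_A\mu(P\cap A)\le T\mu(P)$. So the sets that are not heavy contribute at most $T\zeta\mu(P)$ to the inner sum, and at most $T/\zeta$ sets are heavy. By inclusion--exclusion and (P2),
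\[
\sum_{A\text{ heavy}}\mu(P\cap A)\le\mu(P)+\kappa,\qquad\text{where }\kappa=\frac{T^2\ell}{\zeta^2qk}.
\]
Let $A_P$ maximize $g_A\,\mu(P\cap A)$. This maximum is at most $\mu(P)$, so the heavy sets contribute at most $g_{A_P}\mu(P\cap A_P)+\kappa$. The parts are disjoint, and hence the selection $\cS'=\{A_P\}$ satisfies $\sum_Pg_{A_P}\mu(P\cap A_P)\le1-\val(\cS')$. Delete one set from $\cS'$ if it is nonempty. This leaves a selection $\cS$ with $b+|\cS|\le j-1$ and $\val(\cS)\le\val(\cS')+1/q$.

Combining the three steps,
\[
\frac{\Phi(C,X)}{n}\ge\val(\cS)+\sum_{i>b}w_i-4T^2g^2-\left(T\zeta+\frac{T^2\ell}{\zeta^2q}+\frac1q+\frac{2k+2k\Lambda(1+\sqrt{nw_1})}{n}\right).
\]
The first two terms add up to at least $\Psi(j)$. The bracket is at most $\tau$ if we choose first $\zeta$ small, then $q$ large, and then $M$ a large enough polynomial in $k$.
\end{proof}

\begin{theorem}[Lower bound for Euclidean $k$-means and $k$-median]\label{thm:gapE}
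There is a constant $c_0$ with the following property. For $0<\veps\le1/10$ and rational $a\le\veps^{c_0}$, it is $\NP$-hard, given a Euclidean dataset $X$ and numbers $k,V$, to distinguish between:
\begin{itemize}
\item[] YES: $X$ is $(a,\veps a)$-straight up to $k$, with constant $V$;
\item[] NO: $\Delta(X,j)\ge(1+(1-\veps)a)\,V(k/j)^a$ for all $\veps k\le j\le k$.
\end{itemize}
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:power} with
\[
B=\lceil(24/\veps^2)^2\rceil,\qquad\ell=B\lceil2/\veps\rceil,\qquad\gamma=\veps/(10\ell B).
\]
Then $\xi\le2/\sqrt B\le\veps^2/12$. The numbers $B$ and $T$ are at most $\veps^{-O(1)}$ and do not depend on $a$. Also $f_0=B^a$ and $g=1-(B+1)^{-a}\le aB$. So if $c_0$ is large and $\tau$ is small, we have $f_0\le2$, $2Tg\le1$, and
\[
f_0(4T^2g^2+\tau)\le\veps a/5,\qquad\ell\gamma(f_0-f_\ell)=\ell\gamma f_0g\le\veps a/5 .
\]
Apply Lemma~\ref{lem:embed}, and recall that $f(t)\ge1$. The YES statement follows from $aB/\ell\le\veps a/2$. The NO statement follows because, for $t\ge\veps$,
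\[
(1-3a\xi/t)\rho_a\ge(1-\veps a/4)(1+a)\ge1+a-\veps a/2 .\qedhere
\]
\end{proof}

A straight dataset meets the slope condition only approximately. We can make it exact by adjusting $k$.

\begin{lemma}\label{lem:exact}
Let $X$ be $(a,\eta)$-straight up to $k$, where $0<\eta\le1/4$, and let $a^*\ge a+4\eta$. Then $(X,j)$ has slope at most $a^*$ for some $j$ with $k/2\le j\le k$.
\end{lemma}

\begin{proof}
Choose $j\le k$ maximizing $\Delta(X,j)j^{a^*}$. Then $(X,j)$ has slope at most $a^*$. If $j<k/2$, we would have
\[
\Delta(X,j)j^{a^*}\le(1+\eta)2^{-4\eta}Vk^{a^*}<(1-\eta)Vk^{a^*}\le\Delta(X,k)k^{a^*},
\]
contradicting the choice of $j$.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem~\ref{thm:euclid}]
Let $a^*$ be small, and suppose a polynomial-time algorithm has ratio $\rho$ on instances of slope at most $a^*$. Put $\veps=(a^*)^{1/c_0}$ and choose a rational $a$ with $(1+4\veps)a\le a^*\le(1+5\veps)a$. Given an instance from Theorem~\ref{thm:gapE}, run the algorithm on $(X,j)$ for every $k/2\le j\le k$, stopping each run at the time bound.

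In the YES case, Lemma~\ref{lem:exact} shows that some run returns $j$ centers of cost at most $\rho(1+\veps a)V(k/j)^a$. Comparing with the NO case, we conclude that either $\Pcl=\NP$ or
\[
\rho\ge\frac{1+(1-\veps)a}{1+\veps a}\ge1+(1-8\veps)a^* .
\]
The claim follows with $c=1/(2c_0)$.
\end{proof}

\section{Bounds for metric $k$-means and $k$-median}\label{sec:metric}
The statement about greedy selection in Theorem~\ref{thm:metric} is Lemma~\ref{lem:greedy} with $V=\Delta(X,k)$. It remains to prove the two bounds on $\rho^*(a)$, and Theorem~\ref{thm:profile}.

\subsection{Upper bound}\label{sec:lp}
Lemma~\ref{lem:greedy} does not use the triangle inequality. With it, we can skip the coarsest scales and save an exponentially small fraction of the centers.

\begin{theorem}[Upper bound for metric $k$-means and $k$-median]\label{thm:lp}
Fix $a\le1$ and let $\theta=100^{-1/a}$. A deterministic polynomial-time algorithm has ratio $(1-\theta/3)\rho_a$ on metric instances of slope at most $a$.
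\end{theorem}

\begin{proof}
Bounded $k$ is handled by exhaustive search, so let $k$ be large. Normalize $\Delta(X,k)=1$ for the analysis. Write $\mathrm{Ball}(x,R)$ for the closed ball in $\X$. The standard linear programming relaxation with budget $j$ minimizes
\[
\mathrm{cost}(y)=\sum_{x\in X}\int_0^\infty\bigl(1-y(\mathrm{Ball}(x,R))\bigr)_+\,d(R^p)
\]
over nonnegative measures $y$ on $\X$ of mass $j$. Its value is at most $\Delta(X,j)$. Put
\[
U=(1+a)\ln(1/\theta),\qquad\bar m=\frac{1}{(1+a)(1-\theta)},\qquad m(u)=\bar m\,e^{-u/(1+a)} .
\]
Then $U\ge2$ and $\bar m\le1$. For $0\le u\le U$ let $y_u$ be an optimal solution with budget $\lfloor m(u)k\rfloor$. The slope condition gives $\mathrm{cost}(y_u)\le(1+o(1))\,m(u)^{-a}$, uniformly in $u$ as $k\to\infty$. The measure $y=\int_0^Uy_u\,du$ has mass at most $k\bar m(1+a)(1-\theta)=k$. Pad it to mass $k$.

Let $R_x$ be the least radius with $y(\mathrm{Ball}(x,R_x))\ge1$. Scan the points of $X$ by increasing $R_x$, and keep each ball $\mathrm{Ball}(x,R_x)$ that is disjoint from those already kept. Write $y$ as a sum of $k$ probability measures, so that each kept ball supports one of them. Draw one center from each measure independently, and call the result $C$. The ball of $x$ meets a kept ball of no larger radius, so $\dist(x,C)\le3R_x$ always holds.

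Fix $x$ and $R$, and put $z_u=\min\{1,y_u(\mathrm{Ball}(x,R))\}$ and $Z(u)=\int_0^uz_{u'}\,du'\le u$. By independence,
\[
\Pr[\dist(x,C)>R]\le e^{-Z(U)}=1-\int_0^Uz_ue^{-Z(u)}du\le e^{-U}+\int_0^U(1-z_u)e^{-u}du .
\]
Integrating against $d(R^p)$ over $R\le3R_x$ and summing over $x$ gives
\[
\E\,\Phi(C,X)\le3^pe^{-U}\sum_xR_x^p+\int_0^U\mathrm{cost}(y_u)\,e^{-u}du .
\]
If $R<R_x$, then $Z(2)<1$ and so $\int_0^2(1-z_u)\,du>1$. It follows that
\[
\sum_xR_x^p\le\int_0^2\mathrm{cost}(y_u)\,du\le(1+o(1))\,2e\,\bar m^{-a}.
\]
Now $e^{-U}=\theta/100$, $2e\cdot3^p\le50$ and $\bar m^{-a}\le(1+a)^a$. Hence
\[
\E\,\Phi(C,X)\le(1+o(1))\,\bar m^{-a}\bigl(\theta/2+(1+a)(1-\theta)\bigr)\le(1+o(1))(1-\theta/2)\rho_a .
\]
The draws are independent, so conditional expectations of the cost can be computed in polynomial time. Fixing the draws one at a time derandomizes the algorithm.
\end{proof}

Since $\theta\ge100^{-d}$, this proves the upper bound on $\rho^*(a)$.

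\subsection{Lower bound}
We return to the layered system and the function $\Psi$ of Section~\ref{sec:layers}.

\begin{lemma}[Metric realization]\label{lem:embedM}
Suppose $f_0\le2^pf_\ell$ and fix $\tau>0$. If $q\geq 2f_0/\tau$, one can construct in polynomial time a metric instance $X\subseteq\X$ and a number $V$ such that $\Psi(j)-\tau\le\Delta(X,j)/V\le\Psi(j)$ for all $1\le j\le k$.
\end{lemma}

\begin{proof}
The \emph{core} of $\X$ has $M$ clients for each $\omega\in\Omega$ and one point for each set. Let $V=n=M|\Omega|$. A client of $\omega$ is at distance $f_i^{1/p}$ from each set of layer $i$ that contains $\omega$. All other distances between distinct core points are $f_0^{1/p}$. These distances are within a factor $2$ of each other, so they form a metric. Add $r$ outliers. The $i$th is at distance $R_i=(nw_i)^{1/p}$ from every core point and at distance $R_i+R_{i'}$ from outlier $i'$. For large $M$ this is still a metric. The dataset consists of the clients and the outliers.

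Opening $\cS$, the first $b$ outliers and one more core point shows that $\Delta(X,j)\le n\Psi(j)$.

Conversely, a solution with no core center costs at least $n^2w_r$, which exceeds $n\Psi(1)$ for a polynomially large $M$. Consider a solution with a core center, $b$ outliers and a selection $\cS'$ of sets. At most $k$ clients are centers themselves. So its cost is at least
\[
n\val(\cS')-kf_0+n\sum_{i>b}w_i .
\]
Deleting one set of $\cS'$, if there is any, gives a selection admissible for $\Psi(j)$ and raises the value by at most $f_0/q$. The lemma follows once $n\ge2kf_0/\tau$.
\end{proof}

\begin{theorem}[Lower bound for metric $k$-means and $k$-median]\label{thm:gapM}
Let $a$ be rational with $d=p/a\ge2$, and let $\eta>0$. It is $\NP$-hard, given a metric dataset $X$ and numbers $k,V$, to distinguish between:
\begin{itemize}
\item[] YES: $X$ is $(a,\eta)$-straight up to $k$, with constant $V$;
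\item[] NO: $\Delta(X,j)\ge\bigl((1-42\cdot2^{-d})\rho_a-\eta\bigr)V(k/j)^a$ for all $k/2\le j\le k$.
\end{itemize}
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:power} with $B=\lfloor2^d\rfloor-1\ge\max\{3,2^{d-1}\}$. Then $f_0/f_\ell=(B+1)^a\le2^p$, so Lemma~\ref{lem:embedM} applies. Moreover
\[
a\xi\le\frac2d\,(2+d\ln2)\,2^{1-d}\le7\cdot2^{-d},
\]
so $3a\xi/t\le42\cdot2^{-d}$ for $t\ge1/2$. The remaining errors $aB/\ell$, $\ell\gamma(f_0-f_\ell)$ and $\tau$ are made as small as we like by choosing $\ell$, $\gamma$ and $q$ in this order.
\end{proof}

To bound $\rho^*(a^*)$ from below, take a rational $a\in[a^*-5\eta,\,a^*-4\eta]$. Run the presumed algorithm on $(X,j)$ for all $k/2\le j\le k$ and apply Lemma~\ref{lem:exact}, as in the Euclidean case. Unless $\Pcl=\NP$, its ratio is at least $\bigl((1-42\cdot2^{-p/a})\rho_a-\eta\bigr)/(1+\eta)$. Letting $\eta\to0$ completes the proof of Theorem~\ref{thm:metric}.

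\subsection{Bounds for general profiles}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
For part 1, scale so that $V=1$, and put
\[
H_k(v)=\max_{1\le j\le k}\frac{v-F(j/k)}{j/k}.
\]
This function is increasing and at least $v-1$. As $k\to\infty$ it converges pointwise to $H_F$ on $(1,F(0))$.

Let $v^*=G_F(1)+\veps$ and suppose that greedy selection ends with $\Phi_k>v^*$. By \eqref{eq:greedy}, $\Phi_{t-1}-\Phi_t\ge H_k(\Phi_{t-1})/k$ for $2\le t\le k$. Hence the integral of $1/H_k$ over $[\Phi_t,\Phi_{t-1}]$ is at least $1/k$. Since $\Phi_1\le F(0)$, summing gives
\[
\int_{v^*}^{F(0)}\frac{dv}{H_k(v)}\ge1-\frac1k .
\]
By dominated convergence the left side tends to $K_F(v^*)<1$. So $k$ is bounded in terms of $F$ and $\veps$, and exhaustive search applies.

For part 2, use Lemma~\ref{lem:embedM} with no penalties, and call its scale $V_0$. Fix $\eta>0$. By (P3) and the uniform continuity of $F$, for large $\ell$ the YES case has $1\le\Psi(j)\le(1+\eta)F(j/k)$ for all $j$. So the promise holds with $V=(1+\eta)V_0$, and $\Delta(X,k)\ge(1-\tau)V_0$. In the NO case, Lemma~\ref{lem:sound} gives $\Delta(X,k)\ge(G_F(1)-\ell\gamma F(0)-\tau)V_0$. It remains to take $\eta$, $\ell\gamma$ and $\tau$ small.
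\end{proof}

If centers must come from a specified set of facilities, part 2 holds whenever $F(0)\le3^p$. To see this, make the sets the only facilities, and put any two clients, and any two sets, at distance $2f_\ell^{1/p}$. For $p=1$ and $F(m)=3-2m$ we recover the familiar value $G_F(1)=1+2/e$.

\section{Pseudo-approximation and coresets}\label{sec:size}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
For part 1, let $\veps$ satisfy $\ln\beta>1+4\veps$. Put $K=\lceil\beta k\rceil$, and let $V$ be the constant of straightness up to $K$. Use Lemma~\ref{lem:greedy}, together with Lemma~\ref{lem:candidates} at accuracy $\veps a$ in the Euclidean version. We get
\[
\Phi_K\le(1+\veps a)^2\rho_aV,\qquad\Delta(X,k)\ge(1-\veps a)\beta^aV .
\]
Hence $\ln(\Phi_K/\Delta(X,k))\le a(1+3\veps-\ln\beta)+O(a^2)$, which is negative for small $a$.

For part 2, decrease $\veps$ if necessary so that $\veps\le1/10$ and $\ln\beta<1-3\veps$. For small $a$, Theorems~\ref{thm:gapE} and~\ref{thm:gapM} both give hard instances $(X,K,V)$ of the following kind. Either $X$ is $(a,\veps a)$-straight up to $K$ with constant $V$, or $\Delta(X,K)\ge(1+(1-\veps)a)V$. By enlarging $q$ we may assume that $K$ exceeds any given constant. Put $k=\lfloor K/\beta\rfloor$, so that $\lceil\beta k\rceil\le K$ and $\ln(K/k)<1-3\veps$. In the YES case, a solution of the task has at most $K$ centers and costs at most
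\[
(1+\veps a)(K/k)^aV\le\bigl(1+(1-2\veps)a+O(a^2)\bigr)V .
\]
For small $a$, no such set of centers exists in the NO case.
\end{proof}

Part 1, applied with $L=L(X,k,\veps')$ in place of $k$, finds a $(k,\veps')$-movement-based coreset of size $\lceil\beta L\rceil$ whenever $X$ is $(a,\veps a)$-straight up to that size. No such coreset has fewer than $L$ points.

\section{Intrinsic dimension}\label{sec:dimension}
This section concerns the metric version, with $\cF=\X$.

\begin{proof}[Proof of Theorem~\ref{thm:average}]
For $k\ge2$, inequality \eqref{eq:greedy} with $t=j=k$ gives
\[
\ln\frac{\Phi_{k-1}}{\Phi_k}\ge1-\frac{\Phi_k}{\Phi_{k-1}}\ge\frac1k\left(1-\frac{\Delta(X,k)}{\Phi_{k-1}}\right)\ge\frac1k\left(1-\frac{\Delta(X,k)}{\Phi_k}\right).
\]
The error at $k=1$ is zero. Sum over $2\le k\le K$, and use $\Phi_1=\Delta(X,1)$, $\Phi_K\ge\Delta(X,K)$ and $\sum_{k\le K}1/k\ge\ln K$.
\end{proof}

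Costs that are known only up to a constant factor determine the slope between $1$ and $K$ only up to an additive $O(1/\ln K)$. For a slope $p/d$, this guarantee is informative only when $K$ is exponential in $d$. The greedy costs give a relative error instead.

\begin{corollary}
Let $X$ be $(a,a)$-straight up to $K\ge2$, where $a\le1/2$. Then the estimate $\hat a=\ln(\Phi_1/\Phi_K)/\ln K$ satisfies $|\hat a-a|\le5a/\ln K$.
\end{corollary}

\begin{proof}
We have $\Phi_1/(VK^a)\in[1-a,1+a]$. By Lemma~\ref{lem:greedy}, $\Phi_K/V\in[1-a,(1+a)\rho_a]$. Take logarithms, and use $\ln(1-a)\ge-2a$ and $\ln((1+a)\rho_a)\le3a$.
\end{proof}

The slope was proposed in~\cite{BFJ} as an estimate of the doubling dimension. When the two are related, the dependence of approximation schemes on the dimension disappears.

\begin{corollary}
Fix a nondecreasing function $\varphi$ and $\veps>0$. Consider all instances that have, for some $d>0$, slope at most $p/d$ and a metric $\X$ of doubling dimension at most $\varphi(d)$. A single polynomial-time algorithm has ratio $1+\veps$ on all of them, with a running-time bound independent of $d$.
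\end{corollary}

\begin{proof}
Choose $d_0\ge p$ with $\rho_{p/d_0}\le1+\veps$. By~\cite{FRS}, both problems have a polynomial-time $(1+\veps)$-approximation in metrics of doubling dimension at most $\varphi(d_0)$. Run that algorithm up to its time bound, run greedy selection, and return the better solution. The first succeeds if $d\le d_0$, and the second if $d\ge d_0$.
\end{proof}

\appendix
\section{Hardness of coverage with bounded frequency}\label{sec:appendix}
We prove Lemma~\ref{lem:feige}. The argument is Feige's~\cite{Feige}. We include it because we need the polynomial bound on $T_0$ and the NO condition for all $t$ at once.

A \emph{label cover} instance consists of a biregular bipartite graph with sides $U$ and $W$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labelling of $U$ by $\Sigma$ and of $W$ by $\Sigma'$ satisfies the edge $e=uw$ if $\pi_e$ sends the label of $u$ to the label of $w$. We use the following standard theorem~\cite{ALMSS,Raz,Feige}. For every $0<\delta\le1/2$, with alphabets of size $\delta^{-O(1)}$, it is $\NP$-hard to distinguish instances in which all edges can be satisfied from those in which at most a $\delta$ fraction can.

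\begin{proof}[Proof of Lemma~\ref{lem:feige}]
Let $h=\lceil3/\gamma\rceil+1$, $\delta=h^{-7}$ and $N=|U|$. The elements of $\Omega_0$ are the tuples $(w,e_1,\ldots,e_h,z)$. Here $w\in W$, the $e_i=u_iw$ are edges at $w$ (repetitions allowed), and $z:\Sigma'\to[h]$ is any function. For $u\in U$ and $\sigma\in\Sigma$, the set $A_{u,\sigma}$ contains this tuple if $u_i=u$ and $z(\pi_{e_i}(\sigma))=i$ for some $i$.

Each element lies in at most $T_0=h|\Sigma|=\gamma^{-O(1)}$ sets. By biregularity each $u_i$ is uniform on $U$, so each set has measure at most $h\cdot\frac1N\cdot\frac1h=\frac1N$.

Suppose a labelling satisfies every edge, and take the $N$ sets given by its labels on $U$. A tuple is then covered through the index $i$ that $z$ assigns to the label of $w$.

Now suppose that no labelling satisfies more than a $\delta$ fraction of the edges. A selection of $tN$ sets gives each $u\in U$ a list $\mathcal L(u)\subseteq\Sigma$, of average size $t$. For a random $(w,e_1,\ldots,e_h)$ put $Y_i=\pi_{e_i}(\mathcal L(u_i))$ and $Z=\sum_i|\mathcal L(u_i)|$. Then $\E Z=ht$. If the $Y_i$ are pairwise disjoint, the tuple is uncovered for a fraction $(1-1/h)^{\sum_i|Y_i|}\ge(1-1/h)^Z$ of the functions $z$.

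Consider the following random labelling, in which an empty list yields an arbitrary label. Each $u$ takes a uniform label from its list. Each $w$ chooses a uniform incident edge, draws a fresh label from the list at its other end, and projects it. For any $i\ne i'$, the expected fraction of satisfied edges is at least $h^{-4}\Pr[Y_i\cap Y_{i'}\ne\emptyset,\ Z\le h^2]$. So the probability that $Z\le h^2$ and the $Y_i$ are not pairwise disjoint is at most $h^2\cdot h^4\delta=1/h$. When $Z>h^2$ we have $(1-1/h)^Z\le e^{-h}\le1/h$. By Jensen's inequality, the uncovered measure is therefore at least
\[
\E\left(1-\frac1h\right)^Z-\frac2h\ge\left(1-\frac1h\right)^{ht}-\frac2h\ge e^{-t}\left(1-\frac{t}{h-1}\right)-\frac2h\ge e^{-t}-\gamma .\qedhere
\]
\end{proof}

\end{document}
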